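\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[Periods of discretized orbits]{A sharp series test for the periods of discretized orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nakayama and Yoneda approximate an orbit in $[-1,1]^d$ by an eventually periodic sequence on a grid of mesh $2/K$, with period at most $(K+1)^d$. We determine how far this bound can be lowered for a fixed orbit. For nondecreasing $\psi$, some orbit forces period at least $\psi(K)$ for all large $K$ if and only if $\sum_K\psi(K)^{1/d}K^{-2}<\infty$. The extremal orbits are almost periodic and come from delay maps with Lipschitz constant arbitrarily close to one. The same test holds for closed pseudo-orbits.
\end{abstract}

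\maketitle

\section{Introduction}

In this paper we ask how long the period of a discretized orbit has to be. We improve the pigeonhole bound for every orbit, and we construct examples showing that the improvement is optimal. We begin with the construction of Nakayama and Yoneda \cite{NY}.

Fix $d\in\mathbb Z_{\ge1}$ and a sequence $y:\mathbb Z_{\ge0}\to[-1,1]^d$. The main case is an orbit
\begin{equation*}
y(t+1)=\Phi(y(t)),\qquad \Phi:[-1,1]^d\to[-1,1]^d,
\end{equation*}
where $\Phi$ is $\gamma$-Lipschitz for the Euclidean norm $|\cdot|$ and $\gamma>1$. For $K\in\mathbb Z_{\ge1}$, round each coordinate to the nearest point of $\{2k/K-1:0\le k\le K\}$, with a fixed convention for ties. The $(K+1)^d$ fibres of this rounding are the \emph{$K$-cells}, and $\bar y_K(t)$ is the rounding of $y(t)$. Let $\Gamma_K$ be the directed graph with edges
\begin{equation*}
\bar y_K(t)\to\bar y_K(t+1)\qquad(t\ge0).
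\end{equation*}
Select one outgoing edge at each vertex, in any way, and follow the selected edges from $\bar y_K(0)$. The resulting sequence $y_K^*$ is eventually periodic, with least period $L_K\le(K+1)^d$. For an orbit of $\Phi$, \cite[Theorem 1]{NY} gives
\begin{equation}\label{NYbound}
|y_K^*(t)-y(t)|\le\frac{2\gamma}{\gamma-1}\,\gamma^t\,\frac{\sqrt d}{K}\qquad(t\ge0).
\end{equation}
In \cite[Remark 2]{NY} it is asked how $L_K$ depends on $K$ for delay maps
\begin{equation}\label{delay}
\Phi(w_1,\dots,w_d)=(F(w_1,\dots,w_d),w_1,\dots,w_{d-1}).
\end{equation}
It is also noted there that every period up to $(K+1)^d$ occurs if the map may depend on $K$. We keep the orbit fixed and let $K$ vary. Put
\begin{equation*}
\ell_K:=\text{the length of a shortest directed cycle of }\Gamma_K,
\end{equation*}
where a loop has length one. Every vertex can be reached from $\bar y_K(0)$, so $\ell_K$ is the minimum of $L_K$ over all selections. Our first result needs no map at all.

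\begin{theorem}\label{upper}
There is a constant $C_d$ such that every sequence $y:\mathbb Z_{\ge0}\to[-1,1]^d$ satisfies
\begin{equation}\label{main}
\sum_{K=1}^\infty\frac{\ell_K^{1/d}}{K^2}\le C_d.
\end{equation}
In particular, $\ell_K=o(K^d)$ along a set of integers of density one, and
\begin{equation*}
\liminf_{K\to\infty}\ \ell_K\left(\frac{\log K\,\log\log K}{K}\right)^d=0.
\end{equation*}
\end{theorem}

Next we show that \eqref{main} is the only restriction on a monotone lower bound, even for very regular orbits.

\begin{theorem}\label{lower}
Let $\gamma>1$, and let $\psi:\mathbb Z_{\ge1}\to(0,\infty)$ be nondecreasing with
\begin{equation}\label{test}
\sum_{K=1}^\infty\frac{\psi(K)^{1/d}}{K^2}<\infty.
\end{equation}
Then there are a $\gamma$-Lipschitz map $\Phi:[-1,1]^d\to[-1,1]^d$ of the form \eqref{delay}, an orbit $y$ of $\Phi$ and a constant $c>0$ with the following properties.
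\begin{itemize}
\item[(i)] $y$ is a uniform limit of periodic sequences, and hence almost periodic.
\item[(ii)] For all large $K$, every selection gives $L_K\ge\psi(K)$.
\item[(iii)] $|y(t)-y(s)|\ge c|t-s|^{-1/d}$ for $t\ne s$. If one selects at each vertex the edge used at the first visit, then $L_K\ge cK^d$ for every $K$.
\end{itemize}
\end{theorem}

For example, period $K^d/(\log K)^a$ can be forced for all large $K$ exactly when $a>d$. By (iii), the gain in Theorem \ref{upper} depends on a good selection of edges.

Finally, we show that the threshold does not come from the grid. The estimate \eqref{NYbound} alone cannot restrict the period, since it is vacuous after $O(\log K)$ steps. The natural competitors of $y_K^*$ are the sequences that obey the dynamics approximately at every step.

\begin{definition}
Let $\emptyset\ne X\subset[-1,1]^d$ and $f:X\to X$. A \emph{closed $\varepsilon$-chain} of length $L\ge1$ is a sequence $w_0,\dots,w_L=w_0$ in $X$ with $|f(w_i)-w_{i+1}|\le\varepsilon$ for $0\le i<L$. We write $P_f(\varepsilon)$ for the least length of such a chain.
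\end{definition}

If $y$ is an orbit of $f$, take for each edge of a shortest cycle of $\Gamma_K$ a time $t_i$ at which it is used. The points $y(t_i)$ form a closed $2\sqrt d/K$-chain, so
\begin{equation}\label{compare}
P_f(2\sqrt d/K)\le\ell_K.
\end{equation}

\begin{theorem}\label{chains}
Every map $f:X\to X$ as above, continuous or not, satisfies
\begin{equation*}
\int_0^1P_f(\varepsilon)^{1/d}\,d\varepsilon\le4\sqrt d\,C_d,
\qquad\text{and hence}\qquad P_f(\varepsilon)=o(\varepsilon^{-d})\quad(\varepsilon\to0).
\end{equation*}
Conversely, let $\gamma>1$, and let $\varphi:(0,1]\to(0,\infty)$ be nonincreasing with $\int_0^1\varphi^{1/d}<\infty$. Then the restriction $f$ of some $\gamma$-Lipschitz delay map to the closure of an almost periodic orbit satisfies $P_f(\varepsilon)\ge\varphi(\varepsilon)$ for all small $\varepsilon$.
\end{theorem}

\begin{remark}
Apart from \cite{NY}, the closest work we know is that of Richeson and Wiseman \cite{RW}. For a chain transitive map they bound the length of the shortest closed chain through any given point by a covering number \cite[Proposition 22]{RW}. In our setting this is $O(\varepsilon^{-d})$. Theorem \ref{chains} concerns the shortest closed chain anywhere in $X$. Returns with a single jump are the subject of Boshernitzan's theorem \cite{B}, and adding machines serve as slowly recurrent examples in \cite{P,Sh}. Our example is also an adding machine. Theorem \ref{lower}(iii) shows that an orbit segment closed by a single jump cannot in general beat the order $\varepsilon^{-d}$. For discretizations of chaotic or generic maps, see \cite{GOY,Gu}.
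\end{remark}

\section{Proof of theorems}

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $d$. We write $|\cdot|_\infty$ for the maximum norm, $\|u\|$ for the distance from $u$ to $\mathbb Z$, and $\mathrm e(u)=\exp(2\pi\sqrt{-1}\,u)$.

\vspace{0.5cm}

\noindent
{\it Proof of Theorem \ref{upper}.}
\
We show that if many $\ell_K$ with $K\asymp R$ are at least $3p$, then most of the sequence splits into parts of mass at most $1/p$, separated by gaps of order $1/R$. These gaps take up volume, and adding over the scales gives \eqref{main}.

It suffices to treat periodic sequences. Indeed, given finitely many values of $K$, there are $t_0<t_1$ with $\bar y_K(t_0)=\bar y_K(t_1)$ for all of them. Repeating $y(t_0),\dots,y(t_1-1)$ replaces each of these $\Gamma_K$ by a subgraph, so it does not decrease $\ell_K$.

Thus let $y$ have period $N$. We regard it as a function on $\Omega=\mathbb Z/N!\,\mathbb Z$, with the uniform probability measure $\mu$. Since $\ell_K\le N$, every positive integer $p\le\ell_K$ divides $\#\Omega$. We will often use two simple facts. If $p\le\ell_K$, then $p$ consecutive times visit distinct $K$-cells. If a subset of $\Omega$ contains at most $q$ out of any $p$ consecutive times, then its measure is at most $q/p$.

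The first lemma uses the ball-growing idea from the theory of graph cuts \cite{LR,Se}.

\begin{lemma}\label{metric}
Let $p\in\mathbb Z_{\ge1}$ and $\ell_K\ge3p$. There is a pseudometric $\rho_K$ on $\Omega$ such that
\begin{itemize}
\item[(a)] $\rho_K(t,s)=0$ if $\bar y_K(t)=\bar y_K(s)$;
\item[(b)] $\int\rho_K(t,t+1)\,d\mu(t)\le2(K+1)^d/p$;
\item[(c)] $\rho_K(t,t+k)\ge k$ for all $t$ and $0\le k\le p$;
\item[(d)] $\mu\{s:\rho_K(t,s)\le r\}\le(2r+1)/p$ for all $t$ and $r\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
For a vertex $a$, let $B(a,r)$ be the set of $t$ such that $\Gamma_K$ has a directed path of length at most $r$ from $a$ to $\bar y_K(t)$. If $t\in B(a,r)$ and $t+1\notin B(a,r)$, the shortest such path has length exactly $r$. These sets of exit times are therefore disjoint for different $r$. Choose $r\in\{p,\dots,2p-1\}$ whose exit set has measure at most $1/p$, and put $B_a=B(a,r)$. Define
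\begin{equation*}
\rho_K(t,s)=\sum_a|1_{B_a}(t)-1_{B_a}(s)|.
\end{equation*}
Then (a) is clear, and (b) holds because each $B_a$ has as many entrances as exits.

For (c), the vertices $a_i=\bar y_K(t+i)$, $1\le i\le k$, are distinct, and $t+k\in B_{a_i}$. If also $t\in B_{a_i}$, there would be a closed walk of positive length at most $2p-1+i<3p$. Hence each $a_i$ contributes one to $\rho_K(t,t+k)$. By (c), two elements of a ball of radius $r$ that lie among $p$ consecutive times differ by at most $2r$. This gives (d).
\end{proof}

Nearby points may lie in different cells. We control this by averaging over $K$. Put $H=24d$, $u_i(x)=(x_i+1)/2$ and
\begin{equation*}
W_K=\left\{x\in[-1,1]^d:\ \left\|Ku_i(x)-\tfrac12\right\|\le\tfrac1{2H}\ \text{for some }i\right\}.
\end{equation*}
This is a neighbourhood of the walls between $K$-cells, and
\begin{equation}\label{samecell}
x\notin W_K,\quad|x-x'|_\infty\le\frac1{HK}
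\quad\Longrightarrow\quad x,x'\ \text{lie in the same $K$-cell}.
\end{equation}
A \emph{slab of width $r$} is a set of the form $\{x:b\le x_i\le b+r\}$. The next lemma is a standard Fej\'er kernel argument (compare \cite{Mo}).

\begin{lemma}\label{walls}
Let $R\in\mathbb Z_{\ge1}$, and let $\mathcal K\subset[R,2R)$ be a set of at least $R/M$ integers. Let $\nu$ be a probability measure on $[-1,1]^d$ giving mass at most $\kappa$ to each slab of width $1/R$. Then
\begin{itemize}
\item[(a)] the proportion of $K\in\mathcal K$ with $\nu(W_K)>1/4$ is at most $CM\kappa$;
\item[(b)] the points that lie in $W_K$ for more than a quarter of all $K\in\mathcal K$ have $\nu$-measure at most $C\sqrt{M\kappa}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let
\begin{equation*}
F_n(u)=\sum_{|h|<n}\left(1-\frac{|h|}n\right)\mathrm e(hu)=\frac1n\left(\frac{\sin\pi nu}{\sin\pi u}\right)^2 .
\end{equation*}
For a random pair $(K,x)$ with any distribution we have
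\begin{equation}\label{fejer}
\max_{1\le i\le d,\ 1\le h<H}|\mathbb E\,\mathrm e(hKu_i(x))|\le\frac1H
\quad\Longrightarrow\quad
\mathbb P(x\in W_K)\le\frac{6d}H=\frac14.
\end{equation}
Indeed, the hypothesis gives $\mathbb EF_H(Ku_i(x)-\frac12)\le2$, while $F_H(u)\ge H/3$ for $\|u\|\le1/(2H)$.

Fix $i$ and $1\le h<H$, and put $\phi(k)=\int\mathrm e(khu_i)\,d\nu$. The image of $\nu$ under $hu_i$ modulo one gives mass at most $C\kappa$ to each arc of length $1/R$. Since $F_{4R}(u)\le\min\{4R,(16R\|u\|^2)^{-1}\}$, we get
\begin{equation*}
\sum_{|k|\le2R}|\phi(k)|^2\le2\iint F_{4R}\big(hu_i(x)-hu_i(x')\big)\,d\nu(x)\,d\nu(x')\le CR\kappa.
\end{equation*}
So $|\phi(K)|>1/H$ for at most $CR\kappa$ values $K\in\mathcal K$. Summing over $i,h$ and using \eqref{fejer} with $K$ fixed proves (a). Let $\mathbb E_K$ denote the average over $\mathcal K$. The Cauchy--Schwarz inequality gives
\begin{equation*}
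\int|\mathbb E_K\,\mathrm e(hKu_i)|^2d\nu=\mathbb E_{K'}\mathbb E_K\,\phi(K-K')\le C\sqrt{M\kappa}.
\end{equation*}
Now (b) follows from Chebyshev's inequality and \eqref{fejer} with $x$ fixed.
\end{proof}

An \emph{$M$-scale} is a triple $(R,\mathcal K,p)$, with $R,p\in\mathbb Z_{\ge1}$ and $\mathcal K\subset[R,2R)\cap\mathbb Z$, such that
\begin{equation*}
\#\mathcal K\ge R/M,\qquad p\ge R^d/M,\qquad\ell_K\ge3p\quad(K\in\mathcal K).
\end{equation*}
Necessarily $p\le(2R)^d$. For $G\subset\Omega$ and $r>0$, join $t,s\in G$ when $|y(t)-y(s)|_\infty\le r$. We call the connected components the \emph{$r$-clusters} of $G$. The key step produces gaps at one scale with the help of two coarser scales.

\begin{lemma}\label{gaps}
There is $M_0=M_0(d)$ with the following property. Let $M\ge M_0$, and let $(R_1,\mathcal K_1,p_1)$, $(R_2,\mathcal K_2,p_2)$, $(R,\mathcal K,p)$ be $M$-scales with
\begin{equation*}
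R_1\ge M^{22},\qquad R_2\ge M^{22}R_1,\qquad R\ge M^{22}R_2.
\end{equation*}
Then there is $G\subset\Omega$ with $\mu(G)\ge1-1/M$ such that every $\frac1{4HR}$-cluster of $G$ has measure at most $1/p$.
\end{lemma}

\begin{proof}
Put $\eta=1/(2HR)$. Both $p_1/p_2$ and $p_2/p$ are at most $CM^{-21}$, so $p_1\le p_2\le p$ when $M_0$ is large. For $K\in\mathcal K$ take $\rho_K$ from Lemma \ref{metric}, and define the pseudometric
\begin{equation*}
\Delta(t,s)=\mathbb E_K\min\{1,\rho_K(t,s)/p_2\},
\end{equation*}
where $\mathbb E_K$ is the average over $\mathcal K$.

\smallskip
\noindent{\it Step 1: regular times.}
Divide $\Omega$ into \emph{blocks} of $p_1$ consecutive times. For $K\in\mathcal K_1$, the times in a block visit distinct $K$-cells, and a slab of width $1/R_1$ meets at most $CR_1^{d-1}$ of these cells. Hence, for each block $I$ and each such slab $S$,
\begin{equation}\label{slab}
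\#\{t\in I:y(t)\in S\}\le CR_1^{d-1}\le CM^{-21}p_1.
\end{equation}
Call $t$ \emph{regular} if $y(t)\in W_K$ for at most a quarter of the $K\in\mathcal K$ and for at most a quarter of the $K\in\mathcal K_2$. By \eqref{slab} and Lemma \ref{walls}(b), applied to the image of $\mu$ under $y$, the irregular times have measure at most $CM^{-10}$.

Let $\mathcal C$ be the symmetric set of pairs $(t,s)$ of regular times with $|y(t)-y(s)|_\infty\le\eta$. For regular $t$ there is $K\in\mathcal K$ with $y(t)\notin W_K$. By \eqref{samecell}, all $s$ with $(t,s)\in\mathcal C$ then visit the same $K$-cell. So each block contains at most one such $s$, and
\begin{equation}\label{section}
\mu\{s:(t,s)\in\mathcal C\}\le1/p.
\end{equation}

\smallskip
\noindent{\it Step 2: $\Delta$ is small on most of $\mathcal C$.}
We claim that
\begin{equation}\label{energy}
p\iint_{\mathcal C}\Delta\,d\mu\,d\mu\le CM^{-9}.
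\end{equation}
Let $D_K(t)$ be the sum of $\rho_K(t',t'+1)$ over all $t'$ in the block of $t$. By Lemma \ref{metric}(b), $\int D_K\,d\mu\le CMp_1$. If two blocks $I,J$ visit a common $K$-cell, then
\begin{equation}\label{common}
\rho_K(t,s)\le D_K(t)+D_K(s)
\end{equation}
for all $(t,s)\in I\times J$. Fix $K\in\mathcal K$. Bounding the right side by twice its larger term and using Lemma \ref{metric}(d), we see that the pairs in $\Omega^2$ satisfying \eqref{common} have measure at most
\begin{equation*}
\frac2p\int(4D_K+1)\,d\mu\le\frac{CMp_1}p.
\end{equation*}
If $I\times J$ meets $\mathcal C$, then \eqref{common} holds on $I\times J$ for at least three quarters of the $K\in\mathcal K$. Averaging over $K$, we find that the rectangles $I\times J$ meeting $\mathcal C$ have total measure at most $CMp_1/p$.

Call such a rectangle \emph{poor} if it contains fewer than $M^{-11}p_1$ elements of $\mathcal C$, and \emph{rich} otherwise. The set $\mathcal C$ fills a fraction less than $M^{-11}/p_1$ of each poor rectangle. So the poor rectangles contribute at most $CM^{-10}$ to \eqref{energy}.

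Let $I\times J$ be rich, and let $I'$ be the projection of $\mathcal C\cap(I\times J)$ to $I$. By Step 1, $\#I'\ge M^{-11}p_1$. By \eqref{slab}, the uniform measure $\nu$ on $y(I')$ satisfies the hypothesis of Lemma \ref{walls} with $\kappa=CM^{-10}$. If $I$ and $J$ visit no common $K$-cell, then $\nu(W_K)=1$ by \eqref{samecell}. By Lemma \ref{walls}(a), this happens for a proportion at most $CM^{-9}$ of the $K\in\mathcal K$. Thus on a rich rectangle
\begin{equation*}
\Delta(t,s)\le CM^{-9}+\mathbb E_K\big(D_K(t)+D_K(s)\big)/p_2.
\end{equation*}
By \eqref{section} and symmetry, the rich rectangles contribute at most $CM^{-9}+CMp_1/p_2$. This proves \eqref{energy}.

\smallskip
\noindent{\it Step 3: the set $G$.}
Put $g(t)=p\int1_{\mathcal C}(t,s)\Delta(t,s)\,d\mu(s)$, and let $G'$ be the set of regular $t$ with $g(t)\le M^{-7}$. By Step 1 and \eqref{energy}, $\mu(G')\ge1-CM^{-2}$. Partition $[-1,1]^d$ into $(8HR)^d\le CMp$ boxes $Q$ of side $\eta/2$. Call $G'\cap y^{-1}(Q)$ a \emph{piece} if its measure is at least $M^{-3}/p$, and let $G$ be the union of the pieces. Then $\mu(G)\ge1-CM^{-2}\ge1-1/M$.

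Let $t,t'\in G$ and $|y(t)-y(t')|_\infty\le\eta/2$. For every $s$ in the piece of $t$, both $(t,s)$ and $(t',s)$ belong to $\mathcal C$. Averaging the triangle inequality over these $s$ gives
\begin{equation}\label{onejump}
\Delta(t,t')\le M^3\big(g(t)+g(t')\big)\le2M^{-4}.
\end{equation}

\smallskip
\noindent{\it Step 4: the clusters are small.}
Each $\eta/2$-cluster of $G$ is a union of pieces. Suppose that one has measure greater than $1/p$. Adding adjacent pieces one at a time, we obtain a connected union $Z$ of at most $M^3+1$ pieces with $\mu(Z)>1/p$. Then $Z$ contains times $t$ and $t+k$ with $1\le k<p$. They are joined inside $Z$ by at most $3M^3$ jumps of size at most $\eta/2$.

By \eqref{onejump}, $\Delta(t,t+k)\le6/M<1$, so Lemma \ref{metric}(c) forces $k<p_2$. On the other hand,
\begin{equation*}
|y(t)-y(t+k)|_\infty\le\frac{3M^3}{4HR}\le\frac1{2HR_2}.
\end{equation*}
Since $t$ is regular, \eqref{samecell} gives $K\in\mathcal K_2$ with $\bar y_K(t)=\bar y_K(t+k)$. Hence $\ell_K\le k<p_2$, a contradiction.
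\end{proof}

To add up the gaps we use the Brunn--Minkowski inequality (see \cite{Ga}): $\operatorname{vol}(E+E')^{1/d}\ge\operatorname{vol}(E)^{1/d}+\operatorname{vol}(E')^{1/d}$ for nonempty compact sets $E,E'\subset\mathbb R^d$.

\begin{lemma}\label{volume}
Let $\mu(G)\ge1/2$ and $r_n=2^{-n}/(4H)$. If $m_n$ is the largest measure of an $r_n$-cluster of $G$, then $\sum_{n\ge0}r_nm_n^{-1/d}\le12$.
\end{lemma}

\begin{proof}
For $Z\subset G$ let $V_n(Z)$ be the volume of $y(Z)+[-r_n/2,r_n/2]^d$. These sets are disjoint for different $r_n$-clusters. Let $q_n$ be the minimum of $(V_n(Z)/\mu(Z))^{1/d}$ over all $r_n$-clusters $Z$. Such a cluster is a union of $r_{n+1}$-clusters, so $V_{n+1}(Z)\ge q_{n+1}^d\mu(Z)$. The Brunn--Minkowski inequality gives $V_n(Z)^{1/d}\ge V_{n+1}(Z)^{1/d}+r_n/2$. Dividing by $\mu(Z)^{1/d}$, we obtain
\begin{equation*}
q_n\ge q_{n+1}+\tfrac12r_nm_n^{-1/d}.
\end{equation*}
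Since $q_0^d\mu(G)\le3^d$, we have $q_0\le6$. Summing over $n$ proves the lemma.
\end{proof}

We can now prove \eqref{main}. Fix $n_*$, and put
\begin{equation*}
a_n=4^{-n}\sum_{2^n\le K<2^{n+1}}\ell_K^{1/d}\quad(0\le n\le n_*),\qquad A=\sum_{n=0}^{n_*}a_n.
\end{equation*}
It suffices to bound $A$ in terms of $d$, so assume $A\ge\max\{12,M_0\}$. Discard the indices with $2^{n-1}a_n<3$, which contribute at most $12$ to $A$. For the others put
\begin{equation*}
\mathcal K_n=\{2^n\le K<2^{n+1}:\ell_K^{1/d}\ge2^{n-1}a_n\},\qquad
p_n=\left\lfloor\tfrac13(2^{n-1}a_n)^d\right\rfloor.
\end{equation*}
The number $a_n$ is the mean of the numbers $2^{-n}\ell_K^{1/d}\in(0,2]$. Hence $a_n\le2$, and
\begin{equation}\label{sizes}
\#\mathcal K_n\ge2^na_n/4,\qquad p_n\ge\tfrac16(2^{n-1}a_n)^d.
\end{equation}

Say that $n$ has \emph{class} $k\ge1$ if $2^{-k}<a_n/A\le2^{1-k}$, and put $M_k=2^{dk+1}$. If $n$ has class $k$, then $2^k>A/2$, so $M_k\ge M_0$. Moreover $a_n>12\cdot2^{-k}$, so \eqref{sizes} shows that $(2^n,\mathcal K_n,p_n)$ is an $M_k$-scale.

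Put $b_k=22(dk+1)$, so that $2^{b_k}=M_k^{22}$. Call the $3b_k$ smallest indices of class $k$ \emph{exceptional} (all of them, if there are fewer). The total contribution of exceptional indices to $A$ is at most
\begin{equation*}
\sum_{k:\,2^k>A/2}3b_k\,2^{1-k}A\le C\log A.
\end{equation*}
Let $n$ be a nonexceptional index of class $k$. Apply Lemma \ref{gaps} to its scale, taking the two coarser scales from the $(b_k+1)$st and $(2b_k+1)$st indices of the class. We get a set $G_n$ with $\mu(\Omega\setminus G_n)\le1/M_k\le a_n/(2A)$ whose $r_n$-clusters have measure at most $1/p_n$.

The intersection $G$ of all these sets has measure at least $1/2$. For this $G$ we have $m_n\le1/p_n$ for each nonexceptional $n$, so $a_n\le Cr_nm_n^{-1/d}$ by \eqref{sizes}. Lemma \ref{volume} now gives
\begin{equation*}
A\le C+C\log A.
\end{equation*}
Thus $A$ is bounded in terms of $d$, and \eqref{main} follows.

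By \eqref{main} and Kronecker's lemma, the nonnegative numbers $\ell_K^{1/d}/K$ tend to zero in Ces\`aro mean, and hence along a set of density one. The last assertion holds because $\sum(K\log K\log\log K)^{-1}$ diverges. \qed

\vspace{0.5cm}

\noindent
{\it Proof of Theorem \ref{lower}.}
\
We place an adding machine on a Cantor set whose gaps at level $j$ have relative width at least a constant times $\alpha_j$, where $\sum\alpha_j<\infty$. Exchanging two parts across so narrow a gap is not a uniformly Lipschitz operation. We therefore open each gap slowly before the exchange and close it slowly afterwards. The exchanges are scheduled as in the Gray code, so that few gaps are open at once.

\smallskip
\noindent{\it Step 1: the widths.}
Replacing $\psi(K)$ by $\max\{\psi(K),\sqrt K\}$, we may assume that $\psi\to\infty$. For $m\ge0$ put
\begin{equation*}
N_m=\min\{K:\psi(K)>2^{m-1}\},\qquad\beta_m=2^{m/d}/N_m.
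\end{equation*}
By \eqref{test},
\begin{equation*}
\sum_m\beta_m\le\sum_m2^{m/d}\sum_{K\ge N_m}K^{-2}\le C\sum_K\psi(K)^{1/d}K^{-2}<\infty.
\end{equation*}
So we can choose $\alpha_m\in(0,1]$ with $\sum\alpha_m<\infty$ and $\alpha_m/\beta_m\to\infty$.

\smallskip
\noindent{\it Step 2: an auxiliary sequence.}
Let $\sigma\in(0,1/2]$ be sufficiently small in terms of $d$ and $\gamma$. Choose $J\in\mathbb Z_{\ge1}$ so large that
\begin{equation*}
\delta:=2^{-J}\quad\text{and}\quad\Theta:=J+5+\sum_j\alpha_j\qquad\text{satisfy}\qquad\delta\Theta\le\sigma^2.
\end{equation*}
Below, $c$ denotes positive constants that may depend on all these choices.

Let $S_0=\mathbb Z$ and $S_j=2^{j-1}+2^j\mathbb Z$ for $j\ge1$. Define signs $\omega_j:\mathbb Z\to\{\pm1\}$ by requiring that $\omega_j(0)=1$ and that $\omega_j(n+1)=-\omega_j(n)$ exactly when $n\in S_j$. Then $\omega_j(n+2^j)=-\omega_j(n)$. Put
\begin{equation*}
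\theta_j(n)=(1-\sigma)\max\{\alpha_j,e^{-\delta\operatorname{dist}(n,S_j)}\},\qquad
\Lambda_j(n)=(1-\theta_j(n))\prod_{k<j}(1-\theta_k(n))^2.
\end{equation*}
Both functions have period $2^j$. The sets $S_j$ with $j>J$ are disjoint subsets of $2^J\mathbb Z$, so $\sum_{j>J}e^{-\delta\operatorname{dist}(n,S_j)}\le2/(1-e^{-1})<4$. We thus have
\begin{equation}\label{theta}
\sum_j\theta_j(n)\le\Theta,\qquad|\theta_j(n+1)-\theta_j(n)|\le2\delta\theta_j(n).
\end{equation}
Since $\log(1-\theta)$ is $\sigma^{-1}$-Lipschitz on $[0,1-\sigma]$, it follows that
\begin{equation}\label{Lambda}
e^{-2\Theta/\sigma}\le\Lambda_j(n)\le1,\qquad
\left|\log\frac{\Lambda_j(n+1)}{\Lambda_j(n)}\right|\le\frac{4\delta\Theta}\sigma\le4\sigma.
\end{equation}

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and put $v_{dm+i-1}=2^{-m-1}\mathbf e_i$ for $m\ge0$ and $1\le i\le d$. Then
\begin{equation*}
|v_j|\ge2^{-j/d-1},\qquad\sum_{k\ge j}|v_k|\le2d|v_j|,\qquad\sum_{m\ge1}|v_{j+dm}|=|v_j|.
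\end{equation*}
Define
\begin{equation*}
x(n)=\sum_{j\ge0}\Lambda_j(n)\,\omega_j(n)\,v_j\in[-1,1]^d\qquad(n\in\mathbb Z).
\end{equation*}
The series converges uniformly, and its partial sums are periodic.

\smallskip
\noindent{\it Step 3: separation.}
Let $n\ne n'$, and let $2^j$ be the largest power of two dividing $n-n'$. The terms with index below $j$ cancel in $x(n)-x(n')$, so
\begin{equation}\label{difference}
x(n)-x(n')=\Lambda_j(n)\,U,\qquad U=2\omega_j(n)v_j+\xi(n)-\xi(n'),
\end{equation}
where
\begin{equation*}
\xi=\sum_{k>j}\lambda_k\omega_kv_k,\qquad
\lambda_k=\frac{\Lambda_k}{\Lambda_j}=(1-\theta_j)(1-\theta_k)\prod_{j<l<k}(1-\theta_l)^2.
\end{equation*}
Taking the component of $U$ in the direction of $v_j$ gives
\begin{equation}\label{slack}
|U|\ge\sum_{k=j+d,\,j+2d,\dots}\Big(2-|\lambda_k(n)\omega_k(n)-\lambda_k(n')\omega_k(n')|\Big)|v_k|.
\end{equation}
The bracket is at least $(1-\lambda_k(n))+(1-\lambda_k(n'))$. For $k-d\le l<k$ we have $1-\lambda_k\ge\theta_l$ and $|v_k|\ge|v_l|/2$. Averaging over these $d$ values of $l$, we obtain
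\begin{equation}\label{E}
|U|\ge\frac{E(n)+E(n')}{2d},\qquad\text{where}\quad E=\sum_{l\ge j}\theta_l|v_l|.
\end{equation}
If $2^m\nmid n-n'$, then $m>j$ and $E(n)\ge\theta_m(n)|v_m|$. By \eqref{Lambda},
\begin{equation}\label{sep1}
|x(n)-x(n')|\ge c\,\alpha_m2^{-m/d}\qquad\text{if }2^m\nmid n-n'.
\end{equation}

Now let $m\ge0$ be least with $|n-n'|\le2^m$, so that $m\ge j$. The sets $S_k$ with $k>m$ are disjoint subsets of $2^m\mathbb Z$. Hence $\omega_k(n)=\omega_k(n')$ for all $k>m$ with at most one exception. Two of the indices in \eqref{slack} lie in $(m,m+2d]$. For one of them the signs agree, and then the bracket is at least one. So $|U|\ge|v_{m+2d}|$, and
\begin{equation}\label{sep2}
|x(n)-x(n')|\ge c|n-n'|^{-1/d}.
\end{equation}

\smallskip
\noindent{\it Step 4: one step nearly preserves differences up to sign.}
Keep the notation of Step 3. By \eqref{theta}, $|\lambda_k(n+1)-\lambda_k(n)|\le4\delta\sum_{l=j}^k\theta_l(n)$. If $k>j$ and $n\in S_k$, then $\theta_k(n)=1-\sigma$, and so $\lambda_k(n)\le\sigma\le2\sigma\theta_k(n)$. Therefore
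\begin{equation}\label{xi}
\begin{split}
|\xi(n+1)-\xi(n)|
&\le\sum_{k>j}|\lambda_k(n+1)-\lambda_k(n)||v_k|+2\sum_{k>j:\ n\in S_k}\lambda_k(n)|v_k|\\
&\le(8d\delta+4\sigma)E(n)\le12d\sigma E(n).
\end{split}
\end{equation}
The same holds for $n'$. Let $U^+$ be the vector in \eqref{difference} for the pair $(n+1,n'+1)$. If $n\notin S_j$, then \eqref{xi} and \eqref{E} give $|U^+-U|\le C\sigma|U|$.

If $n\in S_j$, then also $n'\in S_j$. In this case $\theta_j(n)=1-\sigma$, so $|\xi(n)|\le2d\sigma|v_j|\le4d\sigma E(n)$, and likewise for $n'$. The terms containing $\omega_j$ cancel in $U^++U$, and we get $|U^++U|\le C\sigma|U|$. In both cases \eqref{Lambda} yields, for a suitable sign,
\begin{equation}\label{nearisometry}
x(n+1)-x(n'+1)=\pm\big(x(n)-x(n')\big)+O\big(\sigma|x(n)-x(n')|\big).
\end{equation}

\smallskip
\noindent{\it Step 5: delay coordinates.}
Define
\begin{equation*}
z(dn+i)=\frac i{2d}+\sigma x_i(n)\quad(1\le i\le d),\qquad y(t)=(z(t),\dots,z(t-d+1)).
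\end{equation*}
Then $y(t)\in[-1,1]^d$, and (i) holds.

We have $y(t)=b(t)+O(\sigma)$, where $b(t)$ consists of the offsets $i/(2d)$ and $b(t+1)$ is the cyclic shift of $b(t)$. If $t\not\equiv s\pmod d$, then $|b(t+1)-b(s+1)|=|b(t)-b(s)|\ge1/(2d)$. In particular $|y(t)-y(s)|\ge1/(4d)$.

If instead $t=dn+i$ and $s=dn'+i$, then the entries of $y(t)-y(s)$ are $\sigma(x_l(n)-x_l(n'))$ for $l\le i$ and $\sigma(x_l(n-1)-x_l(n'-1))$ for $l>i$. By \eqref{nearisometry},
\begin{equation*}
|y(t)-y(s)|=(1+O(\sigma))\,\sigma|x(n)-x(n')|.
\end{equation*}
In both cases $|y(t+1)-y(s+1)|=(1+O(\sigma))|y(t)-y(s)|$. Our choice of $\sigma$, together with \eqref{sep1} and \eqref{sep2}, now gives for $t\ne s$
\begin{align}
|y(t+1)-y(s+1)|&\le\gamma|y(t)-y(s)|,\label{ylip}\\
|y(t)-y(s)|&\ge c\,\alpha_m2^{-m/d}\qquad\text{if }2^m\nmid t-s,\label{ysep1}\\
|y(t)-y(s)|&\ge c|t-s|^{-1/d}.\label{ysep2}
\end{align}

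Since $\gamma>1$, the formula $|w|_*^2=\gamma^2|w|^2-\sum_{i<d}w_i^2$ defines a norm. Inequality \eqref{ylip} says that $|z(t+1)-z(s+1)|\le|y(t)-y(s)|_*$. Following McShane \cite{Mc}, put
\begin{equation*}
F(w)=\min\Big\{1,\ \inf_{t\ge0}\big(z(t+1)+|w-y(t)|_*\big)\Big\}.
\end{equation*}
This function takes values in $[-1,1]$, is $1$-Lipschitz for $|\cdot|_*$, and satisfies $F(y(t))=z(t+1)$. Hence the map \eqref{delay} is $\gamma$-Lipschitz and has $y$ as an orbit.

\smallskip
\noindent{\it Step 6: the periods.}
Let $f$ be the restriction of $\Phi$ to the closure of $\{y(t):t\ge0\}$. For large $K$, choose $m$ with $2^{m-1}<\psi(K)\le2^m$. Then $K\ge N_m$. Since $m\to\infty$ with $K$ and $\alpha_m/\beta_m\to\infty$, we have for all large $K$
\begin{equation*}
\frac{2\sqrt d}K\le2\sqrt d\,\beta_m2^{-m/d}<c\,\alpha_m2^{-m/d},
\end{equation*}
with $c$ as in \eqref{ysep1}. Take a closed $2\sqrt d/K$-chain of $f$ of length $L$. By continuity we can replace its points by orbit points $y(t_0),\dots,y(t_L)$, with $t_L=t_0$, such that $|y(t_i+1)-y(t_{i+1})|<c\,\alpha_m2^{-m/d}$. By \eqref{ysep1}, $t_{i+1}\equiv t_i+1\pmod{2^m}$, so $2^m$ divides $L$. Thus
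\begin{equation}\label{chainlower}
P_f(2\sqrt d/K)\ge\psi(K)\qquad\text{for all large }K,
\end{equation}
and (ii) follows from \eqref{compare}.

With the first-visit selection, $y_K^*$ agrees with $\bar y_K$ up to the first repetition $\bar y_K(t)=\bar y_K(s)$, $s<t$, and $L_K=t-s$. By \eqref{ysep2}, $cL_K^{-1/d}\le2\sqrt d/K$. After decreasing $c$ we obtain (iii). \qed

\vspace{0.5cm}

\noindent
{\it Proof of Theorem \ref{chains}.}
\
Apply Theorem \ref{upper} to any orbit of $f$. The function $P_f$ is nonincreasing, so \eqref{compare} gives
\begin{equation*}
\int_0^1P_f(\varepsilon)^{1/d}d\varepsilon
\le\sum_{K\ge2}\ell_K^{1/d}\left(\frac{2\sqrt d}{K-1}-\frac{2\sqrt d}K\right)\le4\sqrt d\,C_d.
\end{equation*}
Consequently $\varepsilon P_f(\varepsilon)^{1/d}\le\int_0^\varepsilon P_f^{1/d}\to0$ as $\varepsilon\to0$.

For the converse, $\psi(K)=\varphi(1/K)$ is nondecreasing and satisfies \eqref{test}. Take $f$ as in \eqref{chainlower}. For small $\varepsilon$ put $K=\lceil1/\varepsilon\rceil$, so that $1/K\le\varepsilon\le2/K$. Then
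\begin{equation*}
P_f(\varepsilon)\ge P_f(2\sqrt d/K)\ge\varphi(1/K)\ge\varphi(\varepsilon),
\end{equation*}
as required. \qed

\begin{remark}
The series in the hypothesis of \cite[Theorem 2]{NY} has $j$th term at least $\gamma^{L_{K_j}}/K_j$. For the orbit of Theorem \ref{lower} with $\psi(K)=\sqrt K$, it therefore diverges for every sequence $K_j$ and every selection, although the orbit is itself almost periodic.

Our results concern the period and not the length of the transient before it. We also do not know whether the threshold \eqref{test} is attained by smooth maps, or whether a single Lipschitz map can have $\limsup_K\ell_K/K^d>0$ along one orbit.
\end{remark}

\begin{thebibliography}{99}

\bibitem{B} M. Boshernitzan, \emph{Quantitative recurrence results}, Invent. Math. \textbf{113} (1993), 617--631.

\bibitem{Ga} R. J. Gardner, \emph{The Brunn--Minkowski inequality}, Bull. Amer. Math. Soc. \textbf{39} (2002), 355--405.

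\bibitem{GOY} C. Grebogi, E. Ott and J. A. Yorke, \emph{Roundoff-induced periodicity and the correlation dimension of chaotic attractors}, Phys. Rev. A \textbf{38} (1988), 3688--3692.

\bibitem{Gu} P.-A. Guih\'eneuf, \emph{Spatial discretizations of generic dynamical systems}, arXiv:1603.06480.

\bibitem{LR} T. Leighton and S. Rao, \emph{Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms}, J. ACM \textbf{46} (1999), 787--832.

\bibitem{Mc} E. J. McShane, \emph{Extension of range of functions}, Bull. Amer. Math. Soc. \textbf{40} (1934), 837--842.

\bibitem{Mo} H. L. Montgomery, \emph{Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis}, CBMS Regional Conf. Ser. in Math. \textbf{84}, Amer. Math. Soc., 1994.

\bibitem{NY} C. Nakayama and T. Yoneda, \emph{Universality of almost periodic orbits in certain composite functions}, arXiv:2310.00290.

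\bibitem{P} {\L}. Pawelec, \emph{Estimating the Hausdorff measure by recurrence}, arXiv:1911.12992.

\bibitem{RW} D. Richeson and J. Wiseman, \emph{Chain recurrence rates and topological entropy}, Topology Appl. \textbf{156} (2008), 251--261; arXiv:0801.1635.

\bibitem{Se} P. D. Seymour, \emph{Packing directed circuits fractionally}, Combinatorica \textbf{15} (1995), 281--288.

\bibitem{Sh} I. D. Shkredov, \emph{On dynamical systems with slow recurrence time}, arXiv:math/0507345.

\end{thebibliography}

\end{document}
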